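# Convergence of Accelerated Primal-Dual Projection Neurodynamics up to the Critical Time Scaling, and Counterexamples Beyond It

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhao, He, Zhou and Huang introduced a primal-dual projection neurodynamic approach, with parameter $\alpha$ and time scaling $\beta(t)$, for convex problems in $\mathbb R^n$ with linear and set constraints. They bounded its Lagrangian gap by $O(1/(t^2\beta(t)))$ under the growth condition $t\dot\beta\le(\alpha-2)\beta$. We study the same system, assuming that a saddle point exists and that the convex, possibly nonsmooth, objective is finite near the constraint set. First, we give error bounds that need no growth condition. For $\beta=\theta t^\eta$ with $\eta>-2$, the sum of the objective and feasibility errors is $O(t^{-\min\{\eta+2,\alpha\}})$, and this exponent is optimal. Second, if $t^2\beta\to\infty$ and the growth condition holds up to an integrable error, then the primal trajectory converges to a solution with velocity $o(1/t)$. This includes the critical scaling $\beta=\theta t^{\alpha-2}$. If also $\beta=o(t^{\alpha-2})$, then the errors are $o(1/(t^2\beta))$ and the multiplier converges. At the critical scaling, the multiplier converges for differentiable objectives but can oscillate for nonsmooth ones. Third, whenever $t^{2-\alpha}\beta$ is nondecreasing and unbounded, we construct a differentiable problem with divergent primal trajectories.**

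***Index Terms*—Accelerated projection neurodynamics, critical time scaling, differential inclusions, set constraints, trajectory convergence.**

## I. Introduction

NESTEROV'S accelerated gradient method [1] is modeled in continuous time by the equation $\ddot x+(\mathsf d/t)\dot x+\nabla g(x)=0$ of Su *et al.* [2]. For $\mathsf d>3$, Attouch *et al.* [3] proved that its trajectories converge, and May [4] obtained the rate $o(1/t^2)$. Jang and Ryu [5] proved convergence for $\mathsf d=3$; see also Boţ *et al.* [6] for the discrete method. Morteza [7] constructed smooth convex objectives with divergent trajectories for every $0<\mathsf d<3$. Multiplying the gradient by a time scaling $\beta(t)$ of limited growth leads to the rate $O(1/(t^2\beta(t)))$ [8].

Several of these results extend to primal-dual systems. For linear equality constraints, Boţ and Nguyen [9] proved trajectory convergence when the gradient is Lipschitz. He *et al.* [10] and Hulett and Nguyen [11] treated time scalings. He, Huang, Xiao and Fang [12] proved convergence for $C^1$ objectives, including critical damping, and little-$o$ rates under strict parameter inequalities. He [13] obtained convergence and little-$o$ rates for smooth inequality constraints, also under strict parameter inequalities. Ishii and Narushima [14] gave rates for nonsmooth objectives.

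A set constraint can be enforced at all times by averaging mirror images or projections, as in Krichene *et al.* [15] and Zhao *et al.* [16]. Zhao, He, Zhou and Huang [17] combined this device with time scaling in two systems, APDPNA-S for smooth objectives and APDPNA-NS for nonsmooth ones. Their main results [17, Theorems 3 and 4] assume $\alpha\ge2$ and $t\dot\beta\le(\alpha-2)\beta$. They give a Lagrangian gap $O(1/(t^2\beta))$, a velocity $O(1/t)$ and, for a positive penalty parameter, a feasibility error $O(1/(t\sqrt\beta))$. For power scalings, they also bound the objective and feasibility errors by $O(1/(t^2\beta))$. They do not prove that the trajectories converge, and they do not treat faster scalings.

Two obstacles separate these systems from those in [9]–[13]. First, the multiplier is coupled both to a subgradient and to a normal vector of an arbitrary convex set, and neither is determined by the primal limit. Second, at the critical scaling the Lagrangian gap disappears from the dissipation, so the Lyapunov function need not tend to zero. Our main tool is an inequality on time intervals of arbitrarily small length (Lemma 5), which controls the velocity without requiring the Lyapunov function to vanish.

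We keep the systems of [17] unchanged and allow any $\alpha>0$ and any penalty parameter $\mu\ge0$. For convex objectives that are finite near the constraint set, and problems that have a saddle point, our contributions are as follows.

1) For every positive $C^1$ scaling, we prove global existence and bound the gap, the objective error and the feasibility error by one explicit rate (Theorem 1). For power scalings with $t^2\beta\to\infty$, its exponent is optimal (Proposition 1).

2) For every scaling admitted in [17] with $t^2\beta\to\infty$, and for a larger class, we prove primal convergence and a velocity $o(1/t)$. When $\beta=o(t^{\alpha-2})$, we also prove dual convergence and little-$o$ rates (Theorem 2). These conclusions need no smoothness, no monotonicity of $\beta$ and no uniform margin in the growth condition.

3) Among scalings with $t^{2-\alpha}\beta$ monotone and $t^2\beta\to\infty$, primal convergence for all problems is equivalent to $\beta=O(t^{\alpha-2})$ (Theorem 3 and Corollary 1). This threshold is strictly lower than the unconstrained one. At the threshold, dual convergence holds for differentiable objectives and can fail otherwise (Theorems 2 and 4).

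Section II collects preliminaries. Section III proves the rates and the convergence results. Section IV gives the counterexamples, and Section V concludes.

## II. Preliminaries

Throughout, $\Omega\subseteq\mathbb R^n$ is nonempty, closed and convex. The function $g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is convex and finite on an open set containing $\Omega$. We write $x^\pm=\max\{\pm x,0\}$.

### A. Subdifferential

Near $\Omega$, the function $g$ is locally Lipschitz, and $\partial g$ is upper semicontinuous with nonempty compact convex values. Moreover, $\partial g$ is bounded on bounded subsets of $\Omega$ [18, Sections 23 and 24]. We use the following standard chain rule.

*Lemma 1:* If $x(\cdot)$ is a $C^1$ curve in $\Omega$, then for almost every $t$ we have $\frac{d}{dt}g(x(t))=\langle h,\dot x(t)\rangle$ for all $h\in\partial g(x(t))$.

*Proof:* The function $g\circ x$ is locally Lipschitz. At a point of differentiability, divide $g(x(t+\epsilon))-g(x(t))\ge\langle h,x(t+\epsilon)-x(t)\rangle$ by $\epsilon$ and let $\epsilon\to0$ from both sides. ■

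### B. Projection Operators

*Lemma 2 [17, Lemmas 2 and 3]:* Let $p=P_\Omega(y)$ and $q=y-p$. Then
$$\langle q,x-p\rangle\le0\quad\text{for all }x\in\Omega,\tag{1}$$
and $P_\Omega$ is nonexpansive. For $u\in\Omega$, the function
$$K_u(y)=\tfrac12\|y-u\|^2-\tfrac12\|q\|^2=\tfrac12\|p-u\|^2+\langle q,p-u\rangle\tag{2}$$
is $C^1$, with $\nabla K_u(y)=p-u$ and $K_u(y)\ge\frac12\|p-u\|^2$.

## III. Rates and Convergence of the Projection Neurodynamics With Time Scaling

For $B\in\mathbb R^{m\times n}$ and $c\in\mathbb R^m$, we study the problem
$$\min g(\xi)\quad\text{s.t. }B\xi=c,\ \xi\in\Omega.\tag{3}$$
Its augmented Lagrangian is
$$L_\mu(\xi,\zeta)=G(\xi)+\langle\zeta,B\xi-c\rangle,\qquad G(\xi)=g(\xi)+\tfrac\mu2\|B\xi-c\|^2,\qquad\mu\ge0.$$
As in [17], we assume that $L_\mu$ has a saddle point on $\Omega\times\mathbb R^m$. Let $g^*$ be the optimal value and $S$ the solution set. The saddle points form the set $S\times\Lambda$, where
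$$\Lambda=\{\nu: L_\mu(x,\nu)\ge g^*\text{ for all }x\in\Omega\}.$$

Let $\alpha>0$ and $t_0>0$, and let $\beta:[t_0,\infty)\to(0,\infty)$ be $C^1$. The system is
$$\begin{cases}\dot\xi=\dfrac\alpha t\big(P_\Omega(y)-\xi\big),\qquad \xi(t_0)\in\Omega,\\[1mm] \dot y\in-\dfrac{t\beta}{\alpha}\big(\partial g(\xi)+\mu B^T(B\xi-c)+B^T\zeta+y-P_\Omega(y)\big)-\dot\xi,\\[1mm] \dot\zeta=t\beta\,\big(BP_\Omega(y)-c\big).\end{cases}\tag{4}$$
A solution is a locally absolutely continuous triple satisfying (4) almost everywhere. For differentiable $g$, this is APDPNA-S. APDPNA-NS keeps only the subgradients that maximize $\langle\cdot,\dot\xi\rangle$. By Lemma 1 and (7) below, all subgradients do so at almost every time. Hence APDPNA-NS and (4) have the same solutions.

We measure the error by
$$\mathcal E(t)=|g(\xi(t))-g^*|+\|B\xi(t)-c\|.$$

The proofs use the time $s=\alpha\ln(t/t_0)$. We keep the same letters for functions of $s$ and denote $d/ds$ by a prime. Define
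$$a=\frac{t^2\beta}{\alpha^2},\quad b=ae^{-s},\quad\gamma=\frac{b'}b=\frac{a'}a-1,\quad N(s)=\int_0^s\gamma^+,\quad M(s)=\int_0^s\gamma^-.\tag{5}$$
Thus $b=b(0)e^{N-M}$ is a constant multiple of $t^{2-\alpha}\beta$, and the growth condition of [17] reads $\gamma\le0$.

Put $p=P_\Omega(y)$, $q=y-p$, $v=y+\xi$ and $r=B\xi-c$. Then (4) becomes
$$\xi'=p-\xi,\qquad v'=-a(h+B^T\zeta+q),\qquad\zeta'=\alpha a(Bp-c),\tag{6}$$
with a measurable $h(s)\in\partial G(\xi(s))$. As in [15], the first equation gives
$$\xi(s)=e^{-s}\xi(0)+\int_0^se^{\tau-s}p(\tau)\,d\tau\in\Omega.\tag{7}$$
The second equation can be written as
$$v'=-a(v-w),\qquad w=\xi+p-h-B^T\zeta.\tag{8}$$
So $v(s)$ is a weighted average of $v(0)$ and the past values of $w$.

For $(u,\nu)\in S\times\Lambda$, let $f_\nu=L_\mu(\xi,\nu)-g^*\ge0$ be the Lagrangian gap, and set
$$V_{u,\nu}=af_\nu+\frac1{2\alpha}\|\zeta-\nu\|^2+K_u(y)+\frac12\|\xi-u\|^2.\tag{9}$$
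This is the Lyapunov function [17, (21)] with the weights $1/2$ and $1/(2\alpha)$ interchanged, which makes the coupling terms cancel. Following [12], we keep the Bregman term in its derivative. Set
$$D_u=G(u)-G(\xi)-\langle h,u-\xi\rangle\ge0,\qquad R_u=a\big(D_u+\langle q,p-u\rangle\big)\ge0.$$
Since $Bu=c$, we have
$$\langle h+B^T\nu,\xi-u\rangle=f_\nu+D_u.\tag{10}$$

*Lemma 3:* Along every solution, almost everywhere,
$$V_{u,\nu}'=\gamma af_\nu-R_u-\|\xi'\|^2.\tag{11}$$

*Proof:* By Lemmas 1 and 2 and (6),
$$\begin{aligned}V_{u,\nu}'={}&a'f_\nu+a\langle h+B^T\nu,p-\xi\rangle+a\langle\zeta-\nu,B(p-u)\rangle\\&-a\langle h+B^T\zeta+q,p-u\rangle-\langle p-u,\xi'\rangle+\langle\xi-u,\xi'\rangle\\={}&a'f_\nu-a\langle h+B^T\nu,\xi-u\rangle-a\langle q,p-u\rangle-\|\xi'\|^2.\end{aligned}$$
Now use (10) and $a'-a=\gamma a$. ■

### A. The Problem (3) With an Arbitrary Time Scaling

Define
$$\rho(t)=ae^{-N}=\frac{t_0^2\beta(t_0)}{\alpha^2}\exp\int_{t_0}^t\min\Big\{\frac\alpha\tau,\ \frac2\tau+\frac{\dot\beta(\tau)}{\beta(\tau)}\Big\}d\tau.\tag{12}$$
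Under the growth condition of [17], $\rho=t^2\beta/\alpha^2$.

*Theorem 1:* System (4) has a global solution for every initial value in $\Omega\times\mathbb R^n\times\mathbb R^m$. Let $(u,\nu)\in S\times\Lambda$, $V_0=V_{u,\nu}(0)$ and $C_0=a(0)\|r(0)\|+5\sqrt{2V_0/\alpha}$. Every solution satisfies
$$f_\nu\le\frac{V_0}{\rho},\qquad\|B\xi-c\|\le\frac{C_0}\rho,\qquad|g(\xi)-g^*|\le\frac{V_0+\|\nu\|C_0}{\rho}.\tag{13}$$
In particular, $\mathcal E(t)=O(t^{-\min\{\eta+2,\alpha\}})$ when $\beta=\theta t^\eta$ with $\theta>0$.

*Proof:* *1) Lagrangian gap:* Lemma 3 gives $V_{u,\nu}'\le\gamma^+V_{u,\nu}$. Hence $V_{u,\nu}\le V_0e^N$, which proves the first bound.

*2) Existence:* Replace $\partial g(\xi)$ by $\partial g(P_\Omega(\xi))$ in (4). The right-hand side is then upper semicontinuous with nonempty compact convex values, so local solutions exist [19, Chapter 2]. By (7), they solve (4). On a bounded time interval, step 1 bounds $\xi$, $p$ and $\zeta$, and hence $h$. Then (8) bounds $v$. Therefore every local solution extends to $[t_0,\infty)$.

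*3) Feasibility:* We integrate the dual equation, as in [9], [10], [17]. Put $\lambda=\zeta-\nu$ and $z=\alpha ar-\lambda$. Since $\lambda'=\alpha a(r'+r)$,
$$z'=\alpha\gamma ar=\gamma(z+\lambda),\qquad z(s)=\frac{b(s)}{b(0)}z(0)+\int_0^s\frac{b(s)}{b(\tau)}\gamma(\tau)\lambda(\tau)\,d\tau.\tag{14}$$
Step 1 gives $\|\lambda\|\le\sqrt{2\alpha V_0}\,e^{N/2}$. Moreover,
$$\begin{aligned}\int_0^s\frac{b(s)}{b(\tau)}|\gamma(\tau)|e^{N(\tau)/2}d\tau&=e^{N(s)}\int_0^s(N'+M')(\tau)\,e^{-N(\tau)/2}e^{M(\tau)-M(s)}d\tau\\&\le3e^{N(s)},\end{aligned}\tag{15}$$
because in the last integral the $N'$ term contributes at most $2$ and the $M'$ term at most $1$. Consequently,
$$\alpha a\|r\|\le\|z\|+\|\lambda\|\le e^N\big(\|z(0)\|+4\sqrt{2\alpha V_0}\big)\le\alpha C_0e^N.$$

*4) Objective:* Apply $L_\mu(\cdot,\nu)\ge g^*$ at $u+\epsilon(\xi-u)$, use convexity of $g$, divide by $\epsilon$ and let $\epsilon\downarrow0$. This gives $0\le g(\xi)-g^*+\langle\nu,r\rangle\le f_\nu$. Hence
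$$|g(\xi)-g^*|\le f_\nu+\|\nu\|\|r\|,\tag{16}$$
and the third bound follows. ■

*Proposition 1:* The following lower bounds hold.

i) Let $g(x)=x$, $\Omega=[0,\infty)$, $B=1$ and $c=0$. For every $\beta$, the objective error and the feasibility error are both at least $\xi(t_0)(t_0/t)^\alpha$.

ii) Let $\beta=\theta t^\eta$ with $\eta>-2$. No exponent larger than $\min\{\eta+2,\alpha\}$ is valid for $\mathcal E$ on all problems (3).

*Proof:* In i), $(0,0)$ is a saddle point and both errors equal $\xi$, so (7) gives the claim.

For ii), it remains to exclude exponents above $\eta+2$. We use the power example of [3]. Take $\Omega=\mathbb R$, $B=0$, $c=0$ and $g=|x|^k$ with $k$ large. For positive $\xi$, system (6) reduces to $\xi''+2\xi'=-ak\xi^{k-1}$. It has the solution $\xi=\xi_0e^{-\kappa s}$, where
$$\kappa=\frac{\eta+2}{\alpha(k-2)}<2,\qquad a(0)k\xi_0^{k-2}=\kappa(2-\kappa).$$
Along it, $g(\xi)$ is a positive multiple of $t^{-(\eta+2)k/(k-2)}$. Let $k\to\infty$. ■

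### B. The Problem (3) With a Time Scaling of at Most Critical Growth

We now assume
$$t^2\beta(t)\to\infty,\qquad\int_{t_0}^\infty\Big[\frac{\dot\beta(t)}{\beta(t)}-\frac{\alpha-2}t\Big]^+dt<\infty.\tag{17}$$
The first condition says that the bound of [17] tends to zero. The integral equals $N(\infty)$, and it vanishes under the hypothesis of [17]. By (5), the limit
$$\beta_\infty=\lim_{t\to\infty}t^{2-\alpha}\beta(t)\in[0,\infty)$$
exists, and $\beta_\infty=0$ exactly when $M(\infty)=\infty$.

*Theorem 2:* Under (17), every global solution of (4) is bounded and has the following properties.

i) $\xi(t)$ converges to some $\xi^*\in S$, $\|\dot\xi(t)\|=o(1/t)$, and $\operatorname{dist}(\zeta(t),\Lambda)\to0$.

ii) If $\beta_\infty=0$, then $\zeta(t)$ converges to some $\zeta^*\in\Lambda$, and
$$|g(\xi(t))-g^*|+\|B\xi(t)-c\|=o\Big(\frac1{t^2\beta(t)}\Big).$$
The same rate holds for $f_\nu$, for every $\nu\in\Lambda$.

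iii) If $g$ is differentiable at $\xi^*$, then, for any value of $\beta_\infty$, there is $\zeta^*\in\Lambda$ such that
$$(\xi,y,\zeta)\to\big(\xi^*,\ \xi^*-\nabla g(\xi^*)-B^T\zeta^*,\ \zeta^*\big).$$
Moreover, $t^2\beta\,(g(\xi)-g^*)$ and $t^2\beta\,(B\xi-c)$ have finite limits.

The proof needs three lemmas, all under (17). The letter $C$ denotes positive constants that may depend on the solution but not on time. Note that $\inf a>0$.

*Lemma 4:* The functions $\xi,p,q,v,\zeta,h$ and $ar$ are bounded. For each $(u,\nu)\in S\times\Lambda$, the function $V_{u,\nu}$ has a finite limit, and
$$\int_0^\infty\big(|\gamma|af_\nu+R_u+\|\xi'\|^2\big)ds<\infty.\tag{18}$$
Furthermore, $\xi$ converges to a point of $S$.

*Proof:* Boundedness follows from $V_{u,\nu}\le V_0e^{N(\infty)}$, (8) and (13). The function $\gamma^+af_\nu$ is then integrable. Integrating (11) gives (18) and the limit of $V_{u,\nu}$.

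By (13), all cluster points of $\xi$ lie in $S$. Let $u_1,u_2$ be two of them, and put $d=u_1-u_2$. We subtract their Lyapunov functions, an idea used in [5], [6], [12]. By (2) and (9),
$$V_{u_1,\nu}-V_{u_2,\nu}=-\langle v,d\rangle+\text{const},$$
so $\langle v,d\rangle$ converges. By (1),
$$|\langle q,d\rangle|\le\langle q,p-u_1\rangle+\langle q,p-u_2\rangle\le(R_{u_1}+R_{u_2})/a,$$
so $\langle q,d\rangle$ is integrable. Since $v=\xi'+2\xi+q$, the function $\chi=\langle\xi,d\rangle$ satisfies
$$\chi'+2\chi=\langle v,d\rangle-\langle q,d\rangle.$$
The right-hand side is a convergent function plus an integrable one, so $\chi$ converges by variation of constants. Thus $\langle u_1,d\rangle=\langle u_2,d\rangle$, that is, $d=0$. ■

For the rest of this section, $u=\xi^*$ is the limit of $\xi$. From $p-u=\xi'+\xi-u$ and (18), we obtain
$$\int_{T-1}^T\|p-u\|\,ds\to0\quad\text{as }T\to\infty.\tag{19}$$
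The next lemma shows that a late, isolated peak of $\|p-u\|$ requires a definite variation of $\ln b$.

*Lemma 5:* For every interval $I=[\tau,\sigma]$ of length $|I|\in(0,1]$,
$$\frac12\|p(\sigma)-u\|^2\le\frac C{|I|}\int_I\|p-u\|\,ds+C\int_I|\gamma|\,ds+\varepsilon(\tau),\tag{20}$$
where $\varepsilon(\tau)$ does not depend on $\sigma$ and tends to $0$ as $\tau\to\infty$.

*Proof:* Let $\Gamma=\int_I|\gamma|$. Since $p$ is bounded, we may assume $\Gamma\le1$. The ratio of any two values of $b$ on $I$ is then $1+O(\Gamma)$. Fix $\nu\in\Lambda$, drop the subscripts $u,\nu$, and put
$$\lambda=\zeta-\nu,\qquad\tilde h=h+B^T\nu,\qquad U=af+\frac{\|\lambda\|^2}{2\alpha}.$$
For $s\in I$, define
$$E(s)=\int_s^\sigma e^{\varsigma-s}(p(\varsigma)-u)\,d\varsigma=e^{\sigma-s}(\xi(\sigma)-u)-(\xi(s)-u).$$
Below, functions without an argument are evaluated at $s$, and inequalities hold for almost every $s\in I$.

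The subgradient inequality and (10) give $f(\sigma)\ge-D+\langle\tilde h,\xi(\sigma)-u\rangle$. Multiplying by $e^{\sigma-s}$ and using (10) again, we obtain
$$e^{\sigma-s}f(\sigma)\ge f-(e^{\sigma-s}-1)D+\langle\tilde h,E\rangle.$$
By (6), $a\tilde h=-v'-aB^T\lambda-aq$. By (1), $\langle q,E\rangle\le(e^{\sigma-s}-1)\langle q,p-u\rangle$. Multiplying the last display by $a(s)$ therefore gives
$$\frac{b(s)}{b(\sigma)}a(\sigma)f(\sigma)\ge af-(e^{\sigma-s}-1)R-\langle v',E\rangle-\langle\lambda,aBE\rangle.\tag{21}$$
The left-hand side is $a(\sigma)f(\sigma)+O(\Gamma)$. The dual equation and an integration by parts give
$$aBE=\frac1\alpha\int_s^\sigma\frac{b(s)}{b(\varsigma)}\lambda'(\varsigma)\,d\varsigma=\frac{\lambda(\sigma)-\lambda}\alpha+O(\Gamma).$$
We also have $\langle\lambda,\lambda(\sigma)-\lambda\rangle\le\frac12\|\lambda(\sigma)\|^2-\frac12\|\lambda\|^2$ and $e^{\sigma-s}-1\le2|I|$. Hence (21) yields
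$$U(s)-U(\sigma)\le2|I|R+\langle v',E\rangle+C\Gamma.$$

Now $V=U+K(y)+\frac12\|\xi-u\|^2$, and $\frac12\|p-u\|^2\le K(y)\le C\|p-u\|$ by (2). It follows that
$$\begin{aligned}\tfrac12\|p(\sigma)-u\|^2\le{}&|V(\sigma)-V(s)|+\tfrac12\|\xi-u\|^2+2|I|R\\&+C\|p-u\|+\langle v',E\rangle+C\Gamma.\end{aligned}\tag{22}$$
We have $E(\sigma)=0$, $E'=-E-(p-u)$ and $\|E\|\le e\int_I\|p-u\|$. Since $v$ is bounded,
$$\int_I\langle v',E\rangle=-\langle v(\tau),E(\tau)\rangle+\int_I\langle v,E+p-u\rangle\le C\int_I\|p-u\|.$$
Averaging (22) over $s\in I$ proves (20), with
$$\varepsilon(\tau)=\sup_{s_1,s_2\ge\tau}|V(s_1)-V(s_2)|+\tfrac12\sup_{s\ge\tau}\|\xi(s)-u\|^2+2\int_\tau^\infty R.$$
This tends to zero by Lemma 4. ■

Choose $\nu_0,\dots,\nu_j\in\Lambda$ whose affine hull contains $\Lambda$, and put $\Phi=\sum_iaf_{\nu_i}\ge0$. By (18),
$$\int_0^\infty|\gamma|\Phi\,ds<\infty.\tag{23}$$
We identify dual cluster points by averaging the primal equation over intervals, as He does in the smooth setting [13, Lemma 3.3].

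*Lemma 6:* Let $I_k$ be compact intervals such that
$$\min I_k\to\infty,\qquad\int_{I_k}a\to\infty,\qquad\max_{I_k}\|p-u\|\to0,$$
and let $s_k\in I_k$. Then every cluster point of $\zeta(s_k)$ belongs to $\Lambda$. If also $\Phi(s_k)\to0$, then $\lim_{s\to\infty}V_{u,\nu}(s)=0$ for some $\nu\in\Lambda$.

*Proof:* Pass to a subsequence with $\zeta(s_k)\to\nu$, and put $\epsilon_k=1/k+\max_{I_k}\|p-u\|$. Shrinking $I_k$ around $s_k$, we can arrange that $A_k=\int_{I_k}a$ satisfies $A_k\to\infty$ and $A_k\le\epsilon_k^{-1/2}$. On $I_k$ we have $\|\zeta'\|\le\alpha\|B\|\epsilon_ka$, so $\max_{I_k}\|\zeta-\nu\|\to0$.

Fix $x\in\Omega$. Convexity and (1) give
$$\langle h+B^T\zeta,x-\xi\rangle\le L_\mu(x,\zeta)-L_\mu(\xi,\zeta),\qquad\langle q,x-p\rangle\le0.$$
Both $\xi$ and $p$ tend to $u$ uniformly on $I_k$, while $h$ and $q$ are bounded. Hence, uniformly on $I_k$,
$$-\langle v',x-u\rangle\le a\big(L_\mu(x,\nu)-g^*+o(1)\big).$$
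Integrate over $I_k$ and divide by $A_k$. Since $v$ is bounded, we obtain $L_\mu(x,\nu)\ge g^*$. Thus $\nu\in\Lambda$.

The function $af_\nu$ is a fixed affine combination of the functions $af_{\nu_i}$. If $\Phi(s_k)\to0$, all four terms of $V_{u,\nu}(s_k)$ therefore tend to zero. Since $V_{u,\nu}$ has a limit, that limit is zero. ■

*Proof of Theorem 2:* *1) Velocity:* We show that $p\to u$. Suppose instead that $\limsup\|p-u\|>\epsilon_0>0$, and fix $\epsilon\in(0,\epsilon_0]$. There are arbitrarily large $T$ with $\|p(T)-u\|>\epsilon$. For such $T$, put $\omega=2\int_{T-1}^T\|p-u\|>0$. By (19), $\omega\to0$ as $T\to\infty$.

Let $\tau$ maximize $s\mapsto\int_{T-1}^s(\|p-u\|-\omega)$ on $[T-1,T]$. This function vanishes at $T-1$ and is negative at $T$. Hence $\tau<T$, and
$$\int_\tau^s\big(\|p-u\|-\omega\big)\le0\quad\text{for all }s\in[\tau,T].\tag{24}$$
In particular, $\|p(\tau)-u\|\le\omega\le\epsilon/2$ for large $T$. Let $\sigma$ be the first time after $\tau$ at which $\|p-u\|=\epsilon$, and let $I=[\tau,\sigma]$. Then $\max_I\|p-u\|=\epsilon$.

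By (20) and (24), $\int_I|\gamma|\ge\epsilon^2/C$ for large $T$. Together with (23), this gives
$$\min_I\Phi\le\frac C{\epsilon^2}\int_{T-1}^\infty|\gamma|\Phi\to0\quad\text{as }T\to\infty.\tag{25}$$

Next, $\|p'\|\le\|y'\|\le Ca$ almost everywhere. Integrating the derivative of $\frac12\|p-u\|^2$ over $I$ gives
$$\tfrac38\epsilon^2\le C\int_Ia\|p-u\|.$$
The function $\tilde a(s)=a(\tau)e^{M(\tau)-M(s)}$ is nonincreasing, and $\tilde a\le a\le e^{1+N(\infty)}\tilde a$ on $I$. Integration by parts and (24) show that $\int_I\tilde a\,(\|p-u\|-\omega)\le0$. Therefore $\int_Ia\|p-u\|\le C\omega\int_Ia$, and
$$\int_Ia\ge\frac{\epsilon^2}{C\omega}\to\infty\quad\text{as }T\to\infty.\tag{26}$$

Now take $\epsilon=\epsilon_0/k$. By (25) and (26), there is an interval $I_k\subset[k,\infty)$ with
$$\max_{I_k}\|p-u\|=\epsilon_0/k,\qquad\int_{I_k}a\ge k,\qquad\min_{I_k}\Phi\le1/k.$$
Lemma 6 gives $V_{u,\nu}\to0$ for some $\nu\in\Lambda$. This forces $p\to u$, a contradiction.

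Thus $p\to u$, and $t\dot\xi=\alpha(p-\xi)\to0$. Lemma 6 now applies to every sequence $s_k\to\infty$, with $I_k=[s_k,s_k+1]$. Hence $\operatorname{dist}(\zeta,\Lambda)\to0$, and i) is proved.

*2) Little-$o$ rates:* If $\beta_\infty=0$, then $\int_0^\infty|\gamma|=\infty$, and (23) gives $\liminf\Phi=0$. By Lemma 6, $V_{u,\zeta^*}\to0$ for some $\zeta^*\in\Lambda$. Hence $\zeta\to\zeta^*$ and $af_{\zeta^*}\to0$.

Take $\nu=\zeta^*$ in (14), and split the integral at a fixed time $T$. Since $b(s)\to0$, estimate (15) gives
$$\limsup_{s\to\infty}\|z(s)\|\le3e^{N(\infty)}\sup_{\tau\ge T}\|\zeta(\tau)-\zeta^*\|.$$
Letting $T\to\infty$ shows that $z\to0$, so $ar\to0$. Now (16) and the identity $f_\nu=f_{\zeta^*}+\langle\nu-\zeta^*,r\rangle$ prove ii).

*3) Differentiable objectives:* Let $g$ be differentiable at $u$, and first suppose $\beta_\infty>0$. For $\nu\in\Lambda$, put $d_\nu=\nabla g(u)+B^T\nu$. Since $u$ minimizes $L_\mu(\cdot,\nu)$ on $\Omega$,
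$$0\le\langle d_\nu,x-u\rangle\le L_\mu(x,\nu)-g^*\quad\text{for all }x\in\Omega.$$
The function $e^s\langle d_\nu,\xi-u\rangle$ has derivative $e^s\langle d_\nu,p-u\rangle\ge0$, and it is at most the bounded function $af_\nu/b$. It therefore converges. Subtracting two such functions shows that $\langle\nu-\tilde\nu,ar\rangle$ converges for all $\nu,\tilde\nu\in\Lambda$.

Here $\gamma$ is integrable and $ar$ is bounded, so $z$ converges by (14). Hence $\langle\nu-\tilde\nu,\zeta\rangle$ converges. Taking $\nu$ and $\tilde\nu$ to be cluster points of $\zeta$ shows that they coincide. Thus $\zeta\to\zeta^*\in\Lambda$, and $ar$ converges.

Also, $af_{\zeta^*}=V_{u,\zeta^*}+o(1)$ converges, and hence so does
$$a(g(\xi)-g^*)=af_{\zeta^*}-\langle\zeta^*,ar\rangle-\tfrac\mu2a\|r\|^2.$$
If $\beta_\infty=0$, all these limits exist by ii).

In both cases, upper semicontinuity of $\partial G$ gives $h\to\nabla g(u)$. By (8) and $\int_0^\infty a=\infty$, we obtain $v\to2u-\nabla g(u)-B^T\zeta^*$. Since $y=v-\xi$, this proves iii). ■

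*Remark 1:* By Proposition 1 i), the little-$o$ rate can fail whenever $\beta_\infty>0$. Under (17), it therefore holds for all problems if and only if $\beta=o(t^{\alpha-2})$. For example, it holds for $\beta=t^{\alpha-2}/\ln t$ with $t_0>1$, although $t\dot\beta/\beta\to\alpha-2$.

## IV. Counterexamples

This section shows that Theorem 2 does not extend to faster monotone scalings, and that its part iii) needs differentiability.

### A. Primal Divergence Beyond the Critical Scaling

*Theorem 3:* Let $t^{2-\alpha}\beta(t)$ be nondecreasing and unbounded. Take $\Omega=[0,\infty)\times[-1,1]$, $B=0$ and $c=0$. There is a convex $g\in C^1(\mathbb R^2)$ with $S=\{0\}\times[-1,1]$ such that, for every solution of (4) with $\xi(t_0)\in\Omega\setminus S$, the cluster set of $\xi$ is the whole segment $S$.

If $\inf_tt\dot\beta/\beta>\alpha-2$, then $g$ can be chosen in $C^\infty(\mathbb R^2)$, with bounded derivatives of every positive order.

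*Proof:* *1) The objective:* We use smoothed hinges with alternating tilts, which also appear in [7]. Fix a convex $\varphi\in C^\infty(\mathbb R)$ with $\varphi=0$ on $(-\infty,0]$ and $\varphi'=1$ on $[1,\infty)$. Steps 3 and 4 will specify sequences satisfying
$$\delta_0=1,\qquad0<\delta_k\le\frac{\delta_{k-1}}{9k},\qquad0<\epsilon_{k+1}\le\frac{\epsilon_k}4\qquad(k\ge1).$$
Define
$$g(x)=\sum_{k\ge1}\epsilon_k\delta_k\,\varphi\Big(\frac{x_1}{\delta_k}-2-(-1)^kx_2\Big).$$
The gradient series converges uniformly, so $g$ is convex and $C^1$ with bounded gradient.

On $\Omega$, the $k$th term and its gradient vanish when $x_1\le\delta_k$. When $x_1\ge4\delta_k$, this term is at least $\epsilon_k\delta_k\varphi(1)>0$ and has gradient $\epsilon_k(1,-(-1)^k\delta_k)$. Hence $g^*=0$ and $S=\{0\}\times[-1,1]$. Moreover, on $\Omega$,
$$-(-1)^k\partial_2g(x)=\sum_{i\ge k}(-1)^{i-k}\epsilon_i\delta_i\ge\frac{\epsilon_k\delta_k}2\quad\text{if }4\delta_k\le x_1\le\delta_{k-1}.\tag{27}$$

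*2) A criterion for oscillation:* Since $\gamma\ge0$, we have $a'\ge a$ and $\rho=a(0)e^s$. Theorem 1 gives $g(\xi)\to0$, so $\xi_1\to0$. Also, $\xi_1'\ge-\xi_1$, and therefore
$$\xi_1(s)\ge e^{\tau-s}\xi_1(\tau)>0\quad\text{for }s\ge\tau\ge0.\tag{28}$$
For large $k$, let $T_k$ be the last time at which $\xi_1=k\delta_k$. Then $T_k\to\infty$. We claim that it suffices to prove
$$a(T_k)\epsilon_k\delta_k\to\infty.\tag{29}$$

By (28), estimate (27) applies along the trajectory on $J_k=[T_k,T_k+\ln(k/4)]$. The second coordinate of (8) shows that $y_2$ is bounded. Let $k$ be even. At times in $J_k$ with $y_2\le1$, we have $q_2\le0$, and so
$$y_2'=-a(\partial_2g+q_2)-\xi_2'\ge\tfrac12a(T_k)\epsilon_k\delta_k-2.$$
Under (29), for large even $k$, the coordinate $y_2$ is therefore at least $1$ from time $T_k+1$ to the end of $J_k$. During this period $p_2=1$. At the right endpoint of $J_k$, we get $1-\xi_2\le8e/k$.

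For large odd $k$, symmetry gives $1+\xi_2\le8e/k$ at that endpoint. By continuity, every point of $S$ is a cluster point.

*3) The general case:* Take $\epsilon_k=4^{-k}$. Choose $\delta_k$ so small that $b\big(\ln(1/(k^2\delta_k))\big)\ge k^24^k$. For large $k$, (28) gives
$$e^{T_k}\ge\frac{\xi_1(0)}{k\delta_k}\ge\frac1{k^2\delta_k}.$$
Hence $a(T_k)\epsilon_k\delta_k=b(T_k)e^{T_k}4^{-k}\delta_k\ge k\,\xi_1(0)$, which proves (29).

*4) The smooth case:* Now $\gamma\ge\kappa$ for some $\kappa>0$. Take $\epsilon_k=4^{-k}\delta_k^k$, and choose $\delta_k$ so small that
$$\frac{\delta_{k-1}}8\Big(\frac{\delta_{k-1}}{8k}\Big)^{1+\kappa}\delta_k^{-\kappa}\ge k.\tag{30}$$
The derivatives of order $i\ge1$ of the $k$th term are bounded by $C_i4^{-k}\delta_k^{k+1-i}$. These bounds are summable in $k$, so $g$ has the stated regularity. On $\Omega$ we also have
$$\partial_1g(x)\le\sum_{k:\,\delta_k<x_1}\epsilon_k\le x_1/3.$$

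Put $\psi=y_1+\xi_1/2$. Whenever $\psi\le0$, we have $p_1=0$ and $q_1=y_1\le-\xi_1/2$. In that case,
$$\psi'=-a(\partial_1g+y_1)+\xi_1/2\ge a\xi_1/6\ge b(0)\xi_1(0)/6>0.$$
Thus $\psi\ge0$ at all sufficiently late times, that is, $v_1\ge\xi_1/2$.

For large $k$, let $\tau_k$ be the last time at which $\xi_1=\delta_{k-1}$. Then $v_1(\tau_k)\ge\delta_{k-1}/2$. After $\tau_k$ we have $\partial_1g\le2\epsilon_k$ and $q_1\le0$, so
$$v_1'\ge-2\epsilon_ka\ge-2\epsilon_ka'.$$
Let $\sigma_k$ be the first time $s\ge\tau_k$ with $\epsilon_ka(s)\ge\delta_{k-1}/8$. Then $v_1\ge\delta_{k-1}/4$ on $[\tau_k,\sigma_k]$. Since $\xi_1'=p_1-\xi_1\ge v_1-2\xi_1$, it follows that
$$\xi_1(\sigma_k)\ge\delta_{k-1}/8>k\delta_k.$$
Hence $T_k>\sigma_k$, and (28) gives $e^{T_k-\sigma_k}\ge\delta_{k-1}/(8k\delta_k)$. Finally, $a(T_k)\ge a(\sigma_k)e^{(1+\kappa)(T_k-\sigma_k)}$. By (30), $a(T_k)\epsilon_k\delta_k\ge k$, which proves (29). ■

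*Corollary 1:* Suppose that $t^{2-\alpha}\beta$ is monotone and $t^2\beta\to\infty$. The following statements are equivalent:

i) $\beta(t)=O(t^{\alpha-2})$;

ii) $\xi(t)$ converges for every problem (3) and every solution of (4);

iii) $\mathcal E(t)=O(1/(t^2\beta(t)))$ for every problem (3) and every solution of (4).

*Proof:* A monotone bounded $b$ has $N(\infty)<\infty$, so i) implies ii) and iii) by Theorems 1 and 2. If i) fails, then $b$ is nondecreasing and unbounded. Theorem 3 then refutes ii), and Proposition 1 i) refutes iii). ■

*Remark 2:* The set constraint determines this threshold. For $\Omega=\mathbb R^n$, $B=0$ and smooth $g$, system (4) reduces to
$$\ddot\xi+\frac{2\alpha+1}t\dot\xi+\beta\nabla g(\xi)=0.$$
For $\beta=\theta t^\eta$ with $\eta>-2$, a change of time gives the equation of [2] with $\mathsf d=1+4\alpha/(\eta+2)$. By [3], its trajectories converge whenever $\eta<2\alpha-2$. In the range $\alpha-2<\eta<2\alpha-2$, Theorem 3 therefore has no unconstrained counterpart, and the examples of [7] do not apply. An example with $B\ne0$ follows by appending a third coordinate with the constraint $x_3=0$.

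### B. Dual Divergence at the Critical Scaling

*Theorem 4:* Let $\mu=0$ and $\beta=\theta t^{\alpha-2}$, and let $t_0$ be sufficiently large. There is a problem (3) in $\mathbb R^4$, with a Lipschitz convex objective and a saddle point, for which (4) has a solution whose multiplier $\zeta$ does not converge.

*Proof:* Translate $s$ so that $a=e^s$. The initial time $s_0$ is then large. We prescribe a trajectory and then construct $g$.

*1) The trajectory:* Write $x=(x_0,x_1,x_2,x_3)$, and take
$$\Omega=\{x:x_1\ge0,\ x_3\ge0,\ x_2^2\le x_1x_3\},\qquad Bx=x_0/\sqrt\alpha,\qquad c=0.$$
Define
$$Z=\sin\ln\ln s,\qquad\ell=10+\frac{Z^2}2+\frac1{\ln s},\qquad X=\Big(Z,\,s,\,\frac{s^2}2,\,\frac{s^3}3\Big),$$
$$\xi=e^{-s}X,\qquad p=e^{-s}X',\qquad q=-\frac{3\ell}{s^3}(0,s^2,-2s,1),\qquad y=p+q,\qquad\zeta=\sqrt\alpha\,Z.$$
Both $\xi$ and $p$ lie in $\Omega$. On $\Omega$ we have $s^2x_1-2sx_2+x_3\ge0$, with equality at $p$. Hence $q$ is normal to $\Omega$ at $p$, and $P_\Omega(y)=p$.

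The three equations (6) hold with
$$h=h^0-e^{-s}v',\qquad h^0=-B^T\zeta-q.$$
Here $h$ is bounded, and $h-h^0$ and its derivative are $O(e^{-s})$. Direct calculation gives
$$H(s,\sigma):=\langle h^0(s),X(\sigma)\rangle=-Z(s)Z(\sigma)+\ell(s)+\ell(s)(\sigma/s-1)^3,\tag{31}$$
$$d(s):=-\langle h'(s),X(s)\rangle=\frac1{s\ln^2s}+O(s^3e^{-s})>0.$$

*2) The objective:* Put $D(s)=\int_s^\infty e^{-\varsigma}d(\varsigma)\,d\varsigma>0$, and define
$$g(x)=\sup_{s\ge s_0}\big(\langle h(s),x\rangle-D(s)\big).$$
This function is convex and Lipschitz, with $g(0)=0$. Letting $s\to\infty$ along the zeros of $Z$ shows that $g\ge0$. Thus $(0,0)$ is a saddle point.

It remains to prove $h(\sigma)\in\partial g(\xi(\sigma))$ for all $\sigma\ge s_0$. For this, it suffices to show that
$$\Psi(s)=\langle h(s),X(\sigma)\rangle-e^\sigma D(s)$$
attains its maximum at $s=\sigma$.

*3) The range $s\le\sigma+7$:* We have
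$$\Psi'(s)=\int_s^\sigma\Big(\langle h'(s),X'(\varsigma)\rangle+e^{\varsigma-s}d(s)\Big)d\varsigma.$$
By (31), uniformly for $\varsigma\ge s-7$,
$$\begin{aligned}\langle h'(s),X'(\varsigma)\rangle&=-Z'(s)Z'(\varsigma)+\partial_s\Big(\frac{3\ell(s)(\varsigma-s)^2}{s^3}\Big)+O(\varsigma^2e^{-s})\\&=O(s^{-2}e^{\varsigma-s}).\end{aligned}$$
Since $s^2d(s)\to\infty$, the integrand is positive when $s_0$ is large. So $\Psi'(s)$ has the sign of $\sigma-s$ on $[s_0,\sigma+7]$.

*4) The range $s\ge\sigma+7$:* Put $\chi=\ln(s/\sigma)$. For large $s_0$, we have $\chi\ge6/\sigma$. Using (31), $D(s)>0$ and the estimates for $d$ and $h-h^0$, we obtain
$$\Psi(s)-\Psi(\sigma)\le\frac{(Z(s)-Z(\sigma))^2}2-\frac\chi{\ln s\,\ln\sigma}-10(1-e^{-\chi})^3+\frac2{\sigma\ln^2\sigma}.$$
If $\chi\le1$, use $|Z(s)-Z(\sigma)|\le\chi/\ln\sigma$. The first two terms then sum to at most
$$-\frac{\chi}{3\ln^2\sigma}\le-\frac2{\sigma\ln^2\sigma}.$$
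If $\chi\ge1$, the first term is at most $2$ and the third is below $-5/2$. In both cases, $\Psi(s)\le\Psi(\sigma)$.

The prescribed trajectory therefore solves (4), and $\zeta=\sqrt\alpha\sin\ln\ln s$ does not converge. ■

## V. Conclusions

We have bounded the errors of the projection neurodynamics of [17] for every positive $C^1$ time scaling, and proved primal convergence under (17). For $\beta=\theta t^\eta$ with $\eta>-2$, the results give the following classification.

| Scaling | Error $\mathcal E(t)$ | Trajectories |
|---|---|---|
| $\eta<\alpha-2$ | $o(t^{-\eta-2})$, with optimal exponent | $\xi$ and $\zeta$ converge |
| $\eta=\alpha-2$ | $O(t^{-\alpha})$, attained | $\xi$ converges; $\zeta$ converges for differentiable $g$, but not in general |
| $\eta>\alpha-2$ | $O(t^{-\alpha})$, attained | $\xi$ can diverge for $g\in C^\infty$ |

The analysis is finite-dimensional and assumes a saddle point. The divergence theorem requires $t^{2-\alpha}\beta$ to be monotone, so we do not classify oscillating scalings outside (17). For nonsmooth objectives, the positive results hold for every solution, but we do not address uniqueness.
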